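# Deleting Players from Weighted Voting Games Without Lowering Any Remaining Penrose–Banzhaf Index Is coNP-Complete for Proper Games and NP$^{\mathrm{PP}}$-Complete in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted voting games model decision-making in bodies whose members carry different numbers of votes. Control by deleting players from such games has so far been studied with respect to the power of one distinguished player. We ask whether players can be deleted, with the quota kept fixed, so that *no* remaining player loses power, or so that *all* of them keep exactly the power they had. Power is measured by the probabilistic Penrose–Banzhaf index. For proper games, in which no two disjoint coalitions win, we show that if nobody loses then nobody gains. We characterize these deletions and prove both problems coNP-complete. This covers every quota above half of the total weight. When the quota is exactly half of the total weight, we prove both problems $\mathrm{NP}^{\mathrm{PP}}$-complete. One unit of quota, which changes no player's index, thus moves the problems from coNP to a class containing the whole polynomial hierarchy.

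## 1 Introduction

In a weighted voting game (WVG), every player has a weight, and a coalition wins if its total weight reaches a quota. These games describe councils, parliaments with disciplined parties, and shareholder meetings. A player's influence need not be proportional to its weight, so it is measured by a power index. We use the *probabilistic Penrose–Banzhaf index* [2, 5, 14], the probability that the player's vote is decisive when all others vote by tossing fair coins. Computing it is #P-complete [15], and comparing its values in two games is PP-complete [6].

Several ways of influencing this index have been analyzed. Zuckerman *et al.* [19] studied changes of the quota, and Aziz *et al.* [1] studied merging and splitting players. Rey and Rothe [16] introduced control by adding or deleting players. Kaczmarek and Rothe improved their bounds [7] and proved $\mathrm{NP}^{\mathrm{PP}}$-completeness for adding players [8]. They then showed that it is also $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether deleting players can decrease, nonincrease, or maintain the index of a distinguished player [9].

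Their motivating example is Brexit, after which the countries that stay may want to keep their power. Their control problems, however, protect one player, at any cost to the others. If each remaining member makes the same demand, a different question arises:

> *When can some players leave a weighted voting game without weakening anyone who stays, and how hard is it to tell?*

To our knowledge, this question has not been studied. The closest work outside complexity theory concerns counterintuitive changes of normalized indices. Brams and Affuso [3] observed that a member can profit from the arrival of new members. Kirsch *et al.* [11] explained why the smallest states lose power through Brexit under the double majority rule.

We answer the question in the model of [9], where the quota stays fixed. Let $W$ be the total weight.

- **Proper games.** A deletion never raises the weighted sum of the remaining players' indices, and if nobody loses then nobody gains. We characterize the deletions in which nobody loses (Theorem 2). If one exists, then one can be found among the sets of lightest players (Corollary 3). Both problems are therefore in coNP and solvable in pseudo-polynomial time. They are coNP-hard already for quota $W/2+1$ (Theorem 4).
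- **General games.** Both problems are $\mathrm{NP}^{\mathrm{PP}}$-complete, already for quota $W/2$ and even with no limit on the number of deleted players (Theorem 5).
- **The boundary.** For proper games, $\mathrm{NP}^{\mathrm{PP}}$-completeness returns if one named player stays without being protected, or if the quota drops by one upon deletion (Corollary 6).

The hardness proof differs technically from those in [8, 9]. There, only one index matters, so auxiliary players can be introduced freely to adjust it. Here, every auxiliary player brings a further index that must be preserved exactly. We construct a group of players that simulates a counting circuit and whose vector of indices, as long as the group stays intact, can move only along one fixed line. All of their constraints then become a single equation.

Section 2 gives the definitions and states this construction, whose proof is in the appendix. Section 3 contains our results, and Section 4 lists open questions.

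## 2 Preliminaries

**Definition 1.** A *weighted voting game* $\mathcal G=(w_1,\dots,w_n;q)$ has a player set $N=\{1,\dots,n\}$, nonnegative integer weights $w_i$, and a positive integer quota $q$, all given in binary. For $X\subseteq N$, let $w_X=\sum_{i\in X}w_i$, and let $W=w_N$. The coalition $X$ *wins*, written $v(X)=1$, if $w_X\ge q$. Otherwise it *loses*, and $v(X)=0$. Player $i$ is *pivotal* for $X\subseteq N\setminus\{i\}$ if $X$ loses and $X\cup\{i\}$ wins. A player who is never pivotal is a *dummy*.

The game is *proper* if no two disjoint coalitions win, which holds whenever $q>W/2$. It is *decisive* if exactly one of $X$ and $N\setminus X$ wins for every $X$. For even $W$, we call it a *strict majority game* if $q=W/2+1$ and a *weak majority game* if $q=W/2$.

Following Shapley [17], a set $M\subseteq N$ is a *committee* if it acts as a single voter. That is, for each $Y\subseteq M$, either $v(X\cup Y)=v(X)$ for all $X\subseteq N\setminus M$, or $v(X\cup Y)=v(X\cup M)$ for all $X\subseteq N\setminus M$. We write $\mathcal G/M$ for the game in which $M$ is replaced by one player of weight $w_M$.

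**Definition 2.** Let $\chi_i(X)=1$ if $i\in X$, and $\chi_i(X)=-1$ otherwise. The *probabilistic Penrose–Banzhaf index* of player $i$ is
$$
\beta(\mathcal G,i)=2^{1-n}\sum_{X\subseteq N\setminus\{i\}}\big(v(X\cup\{i\})-v(X)\big)=2^{1-n}\sum_{X\subseteq N}\chi_i(X)\,v(X).
$$

The *dual* of $\mathcal G$ has the same weights and quota $W-q+1$. A player $i$ is pivotal for $X$ in $\mathcal G$ exactly if it is pivotal for $N\setminus(X\cup\{i\})$ in the dual, so both games have the same indices [5]. In particular, the strict and the weak majority game with the same weights have the same indices.

For $\emptyset\ne M\subsetneq N$, let $\mathcal G_{\setminus M}$ be the game on $N\setminus M$ with unchanged weights and quota. The *loss* of a player $i\notin M$ is
$$
\lambda_i=\beta(\mathcal G,i)-\beta(\mathcal G_{\setminus M},i)=2^{1-n}\sum_{X\subseteq N}\chi_i(X)\big(v(X)-v(X\setminus M)\big).\tag{1}
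$$

**Definition 3.** A set $M$ with $\emptyset\ne M\subsetneq N$ is *harmless* if $\lambda_i\le0$ for all $i\notin M$. It is *neutral* if $\lambda_i=0$ for all $i\notin M$.

> **Control-by-Deleting-Players-to-Nondecrease-All-PBI**
>
> **Given:** A WVG $\mathcal G$ with $n$ players and a positive integer $k<n$.
>
> **Question:** Does $\mathcal G$ have a harmless set of at most $k$ players?

We abbreviate this problem as **Nondecrease-All**. The problem **Maintain-All** asks for a neutral set instead.

**Example 1.** In the strict majority game $(2,2,1,1;4)$, the indices are $(\frac12,\frac12,\frac14,\frac14)$. Deleting both light players leaves the indices $(\frac12,\frac12)$, so this deletion is neutral. Deleting only one of them turns the other into a dummy. The weak majority game $(2,2,1,1;3)$ starts with the same indices. Here, deleting one light player gives $(\frac12,\frac12,\frac12)$, which is harmless but not neutral.

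Hardness refers to polynomial-time many-one reductions. The class $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\#\mathrm P}$ contains the polynomial hierarchy [18]. We use two known problems. The NP-complete problem **Partition** [10] asks whether given positive integers with an even sum can be split into two parts of equal sum. The second problem is $\mathrm{NP}^{\mathrm{PP}}$-complete by [8, Lemma 1]:

> **E-Exact-SAT**
>
> **Given:** A boolean formula $\phi$ with $\nu$ variables, an integer $r$ with $1\le r\le\nu$, and an integer $\ell$.
>
> **Question:** Does some assignment to the first $r$ variables have exactly $\ell$ extensions that satisfy $\phi$?

The next lemma replaces the transformation from formulas to weights used in [8, 9]. Its variables will become players, with $+1$ meaning that the player is in the coalition.

**Lemma 1.** *Let $L\ge2$, and let $\Gamma$ be a boolean circuit whose inputs are an integer $s$ with $|s|<2^{L+1}$ and a bit string $y$. Let $\rho(s)$ be the number of $y$ with $\Gamma(s,y)=1$, and let $\rho(s)=0$ outside this range. Suppose that $\rho(s)=\rho(-s)$ for all $s$, and that $\rho(s)=0$ for $|s|>2^{L-1}$.*

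*In time polynomial in $L$ and the size of $\Gamma$, one can compute a system of homogeneous linear equations with integer coefficients in $h\ge20$ variables, and a vector $c\in\mathbb Z^h$, with the following properties. Let $Z$ be the set of solutions in $\{\pm1\}^h$, let $\sigma(z)=\frac12\,c\cdot z$, and let $C=2^{L+2}$.*

1. *The function $\sigma$ is integer-valued on $Z$. For each integer $s$, exactly $C\rho(s)$ vectors $z\in Z$ have $\sigma(z)=s$.*
2. *There is a vector $u$ with both positive and negative entries, all of absolute value at most $2^{1-L}$, such that for all $s$ and $j$,*
$$\sum_{z\in Z,\ \sigma(z)=s}z_j=C\,\rho(s)\,s\,u_j .$$
3. *Every $z\in Z$ satisfies $z_{4i+1}=-z_{4i+2}=z_{4i+3}=-z_{4i+4}$ for $0\le i<h/4$, where $h$ is a multiple of $4$.*

## 3 Complexity of Deleting Players Without Harm

We begin with proper games. The first proof sums the indices against the weights, a device that goes back to Chow [4]. That deleting one player from a decisive game is neutral is essentially the classical relation between a threshold function and its self-dualization (see [13]).

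**Theorem 2.** *Let $\mathcal G$ be a proper WVG, let $\emptyset\ne M\subsetneq N$, and let $R=N\setminus M$. For $Y\subseteq M$, put*
$$D_Y=\{X\subseteq R\mid X\text{ loses and }X\cup Y\text{ wins}\}.$$
*Then $\sum_{i\in R}w_i\lambda_i\ge0$, and the following statements are equivalent:*

1. *$M$ is neutral.*
2. *$M$ is harmless.*
3. *$\sum_{i\in R}w_i\lambda_i=0$.*
4. *Every $D_Y$ is closed under complementation in $R$.*
5. *Either $M$ consists of dummies, or $M$ is a committee and $\mathcal G/M$ is decisive.*

**Proof.** Write $\overline X=R\setminus X$. By (1),
$$
\lambda_i=2^{1-n}\sum_{Y\subseteq M}\sum_{X\in D_Y}\chi_i(X),\qquad
\sum_{i\in R}w_i\lambda_i=2^{1-n}\sum_{Y\subseteq M}\sum_{X\in D_Y}\big(w_X-w_{\overline X}\big).\tag{2}
$$
Let $X\in D_Y$. Since $X\cup Y$ wins and $\mathcal G$ is proper, $\overline X$ loses. If $\overline X\in D_Y$, the terms of $X$ and $\overline X$ cancel in both sums. If $\overline X\notin D_Y$, then $\overline X\cup Y$ loses, so $w_X>w_{\overline X}$. This proves the inequality and the implications $3\Rightarrow4\Rightarrow1$. The implication $1\Rightarrow2$ is trivial, and $2\Rightarrow3$ follows from the inequality.

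For statement 5, let $B$ be the family of all $X\subseteq R$ such that both $X$ and $\overline X$ lose. We have just seen that
$$D_Y=\{X\in B\mid w_X\ge q-w_Y\}.$$
If $D_Y$ is nonempty, it contains a heaviest member of $B$, whose complement is a lightest member of $B$. Hence statement 4 holds exactly if
$$D_Y\in\{\emptyset,B\}\quad\text{for all }Y\subseteq M.\tag{3}$$

Now $D_Y\subseteq D_M$ for all $Y$, and $D_M=\emptyset$ exactly if $M$ consists of dummies. Further, $M$ is a committee exactly if every $D_Y$ is $\emptyset$ or $D_M$. Finally, the proper game $\mathcal G/M$ fails to be decisive exactly if $X\cup M$ and $\overline X$ both lose for some $X\subseteq R$, that is, exactly if $D_M\ne B$. So (3) is equivalent to statement 5. ∎

**Corollary 3.** *Let $\mathcal G$ be a proper WVG with $n\ge2$ and $w_1\le\dots\le w_n$.*

1. *Suppose that $\mathcal G$ has no dummies. Then a singleton is harmless exactly if $\mathcal G$ is decisive, and every larger harmless set has the form $\{1,\dots,m\}$. In particular, there are fewer than $2n$ harmless sets.*
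2. *With or without dummies, if $\mathcal G$ has a harmless set of size at most $k$, then $\{1,\dots,m\}$ is harmless for some $m\le k$.*

**Proof.** A singleton is always a committee, so the claim on singletons follows from Theorem 2. Suppose that there are no dummies and that $M$ is harmless with $|M|\ge2$. Then (3) holds, $D_M=B\neq\emptyset$, and $\mathcal G/M$ is decisive.

We claim that $D_{\{a\}}=\emptyset$ for each $a\in M$. Otherwise $D_{\{a\}}=B$. For $X\in B$, the coalition $X\cup\{a\}$ then wins, so $\overline X\cup(M\setminus\{a\})$ loses. By (3), $D_{M\setminus\{a\}}=\emptyset$. Thus $D_Y$ depends only on whether $a\in Y$, and the other members of $M$ are dummies, a contradiction.

Let $j\in R$, and let $j$ be pivotal for $X\cup Y$, where $X\subseteq R\setminus\{j\}$ and $Y\subseteq M$. Since $M$ is a committee, $j$ is pivotal for $X$ or for $X\cup M$. In the latter case, $j$ is also pivotal for $\overline X\setminus\{j\}$, because $\mathcal G/M$ is decisive. So $j$ is pivotal for a subset of $R$, whereas no $a\in M$ is. Hence $w_j>w_a$ for all $a\in M$, which proves part 1.

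Part 2 follows from part 1 if there are no dummies. Otherwise player $1$ is a dummy, so $\{1\}$ is harmless. Indeed, if player $1$ were pivotal for some $X$, then every other player $j$ would be pivotal for $X$ or for $(X\setminus\{j\})\cup\{1\}$. ∎

**Theorem 4.** *For proper WVGs, Nondecrease-All and Maintain-All coincide, are solvable in pseudo-polynomial time, and are coNP-complete. They are coNP-hard even for strict majority games and $k=1$.*

**Proof.** The problems coincide by Theorem 2. By Corollary 3, it suffices to test the $m$ lightest players for each $m\le k$. The indices needed for this can be computed in pseudo-polynomial time by dynamic programming [12]. A no-instance is certified by giving, for each of these $k$ sets, a pair $(X,Y)$ with $X\in D_Y$ and $\overline X\notin D_Y$. So the problems are in coNP.

For hardness, let $a_1,\dots,a_n$ be a Partition instance with $n\ge2$ and sum $2s$. Take $\mathcal G=(a_1,\dots,a_n;s+1)$ and $k=1$. If no partition exists, then $\mathcal G$ is decisive and every singleton is harmless. If a partition exists, then $\mathcal G$ is not decisive, and every player is pivotal for the part that does not contain it. So there are no dummies, and no singleton is harmless. ∎

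We now lower the quota by one.

**Theorem 5.** *Nondecrease-All and Maintain-All are $\mathrm{NP}^{\mathrm{PP}}$-complete. This holds even for weak majority games with positive weights, and even if, in addition, $k=n-1$.*

**Proof.** For the upper bound, guess $M$ and compute all indices with a #P oracle.

For the lower bound, let $(\phi,r,\ell)$ be an instance of E-Exact-SAT with $\nu$ variables. We may assume that $0\le\ell\le2^{\nu-r}$, since any other instance can be replaced by a fixed no-instance. For $\alpha\in\{0,1\}^r$, let $d(\alpha)$ be the number of satisfying extensions of $\alpha$, minus $\ell$. For one further index $*$, let
$$d(*)=-\sum_{\alpha}d(\alpha)=2^r\ell-\#\mathrm{SAT}(\phi).$$
Then $|d(\gamma)|\le2^\nu$ for all $\gamma\in\{0,1\}^r\cup\{*\}$.

Put $k=3r$. We construct a weak majority game $\mathcal G$ and distinct sets $M_\alpha$ of $k$ players such that:

> $(\star)$ A set $M$, of any size, is harmless if and only if $M=M_\alpha$ for some $\alpha$ with $d(\alpha)=0$. Every such set is neutral.

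This proves hardness of both problems, with the limit $3r$ as well as with the limit $n-1$. The game has two groups of players, $P$ and $O$.

**The group $P$.** Let $P=\{1,\dots,r\}\times\{1,2,3,5,6,7\}$, so $|P|=2k$. Player $(i,a)$ belongs to *block* $i$, has *label* $a$, and has weight
$$8\big(H+\delta_{(i,a)}\big),\qquad\text{where }\delta_{(i,a)}=a\cdot25^{i-1}\text{ and }H=25^{2r}.$$
Write $\delta_T=\sum_{p\in T}\delta_p$. The base-$25$ digits of $\delta_T$ are the label sums of $T$ in the blocks, and $\delta_T<25^r$. Let $t=w_P/2$.

Let $S_\alpha\subseteq P$ contain the labels $\{1,5,6\}$ in block $i$ if $\alpha_i=0$, and the labels $\{2,3,7\}$ if $\alpha_i=1$. Let $M_\alpha=P\setminus S_\alpha$. The two triples form a classical Prouhet–Tarry–Escott pair: each has sum $12$ and sum of squares $62$. Thus $w_{S_\alpha}=t$, so $t$ is a multiple of $8$. Moreover, the quantity
$$e(M)=\sum_{\{p,p'\}\subseteq M,\ p\ne p'}w_pw_{p'}=\tfrac12\Big(w_M^2-\sum_{p\in M}w_p^2\Big)$$
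has the same value $e^*>0$ for all $M_\alpha$. Conversely,
$$M\subseteq P,\quad|M|=k,\quad e(M)=e^*\quad\Longrightarrow\quad M=M_\alpha\text{ for some }\alpha.\tag{4}$$
To see this, note that for $|M|=k$,
$$\frac{e(M)}{64}=\binom k2H^2+(k-1)H\delta_M+\tfrac12\Big(\delta_M^2-\sum_{p\in M}\delta_p^2\Big),$$
where the last term lies in $[0,H)$. So $e(M)$ determines $\delta_M$ and $\sum_{p\in M}\delta_p^2$. Reading these in bases $25$ and $625$ shows that, in each block, the labels of $M$ have sum $12$ and sum of squares $62$. The label sets with sum $12$ are $\{5,7\}$, $\{1,5,6\}$, $\{2,3,7\}$, and $\{1,2,3,6\}$. Their sums of squares are $74$, $62$, $62$, and $50$, which proves (4).

Define the *marker sets*
$$T_\alpha=\{(i,1+\alpha_i)\mid1\le i\le r\},\qquad T_*=\{(1,1),(1,3)\}.$$
Each of the label sums $0,1,2,4$ is attained by only one label set. Hence each marker set is the only subset of $P$ with its weight. The only marker set contained in $S_\alpha$ is $T_\alpha$. Marker sets are nonempty and have fewer than $k$ members, so the numbers $\theta_\gamma=t-w_{T_\gamma}$ are distinct multiples of $8$ in $[8,t-8]$.

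**The function $\rho$.** Let
$$J=2^{\nu+3},\qquad b=8(2^k-2)J,\qquad\mu=2^{2k}Je^*,$$
and let $\rho=\rho_0+\rho_1+\rho_2$ be given by Table 1.

**Table 1.** The three parts of $\rho$. All values not listed are $0$.

| Part | Arguments $s$ | Value |
|---|---|---|
| $\rho_0$ | odd $s$ with $-t<s<t$ | $b$ |
| $\rho_1$ | $\pm(t-1)$ | $\mu$ |
| $\rho_1$ | $\pm t$ | $(2^k-2)\mu$ |
| $\rho_2$ | $\theta_\gamma\pm1$ and $-\theta_\gamma\pm1$ | $-d(\gamma)$ |
| $\rho_2$ | $\theta_\gamma\pm3$ and $-\theta_\gamma\pm3$ | $d(\gamma)$ |

The function $\rho$ is even and vanishes outside $[-t,t]$. It is nonnegative since $b>2^\nu$, and its values sum to
$$U=bt+2(2^k-1)\mu.$$
Let $L$ be the least integer with $2^L>2^{2k+2}\,t\,U$.

Given $s$, the base-$25$ digits identify the relevant $\gamma$, if any, in polynomial time. Each value $b\pm d(\gamma)$ is an explicit nonnegative integer plus a number of satisfying or of falsifying assignments. For instance, $b-d(\alpha)$ is $b+\ell-2^{\nu-r}$ plus the number of falsifying extensions of $\alpha$. All other values of $\rho$ are explicit. So we can build in polynomial time a circuit $\Gamma$ that represents $\rho$ as in Lemma 1. Let $h$, $c$, $Z$, $\sigma$, $C$, and $u$ be as in that lemma.

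**The group $O$.** Let $O=\{1,\dots,h\}$. Let $A$ be the matrix whose first row is the form $\sum_jz_j$, whose second row is $z_1+z_2$, and whose other rows are the equations of Lemma 1. By property 3 of the lemma, $Z=\{z\in\{\pm1\}^h\mid Az=0\}$. We encode the rows as digits, in the usual way [10]. If $A$ has $\tau$ rows, player $j\in O$ gets the weight
$$w_j=c_j+\sum_{i=1}^\tau K^{\tau+1-i}A_{ij},\qquad\text{where }K=2t+1+\sum_j|c_j|+\sum_{i,j}|A_{ij}|.$$
These weights are positive because of the first row. Write $w\cdot z=\sum_{j\in O}w_jz_j$. For $z\in Z$, we have $w\cdot z=2\sigma(z)$. For $z\notin Z$, we have $|w\cdot z|>2t$, and $w\cdot z$ has the sign of the first nonzero entry of $Az$.

Let $N=O\cup P$. Since $Z\ne\emptyset$, the weight $w_O$ is even, and we set $q=W/2=w_O/2+t$. This completes the construction, which takes polynomial time.

**Winning coalitions.** Write a coalition as $(z,T)$ with $z\in\{\pm1\}^h$ and $T\subseteq P$. It wins exactly if $\frac12w\cdot z\ge t-w_T$, and the right-hand side lies in $[-t,t]$. Therefore:

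- If $z\notin Z$, the outcome does not depend on $T$, and it is opposite for $z$ and $-z$. The coalition wins if $\sum_jz_j>0$. It loses if $\sum_jz_j<0$, and also if $\sum_jz_j=0$ and $z_1=z_2=-1$.
- If $z\in Z$, the coalition wins exactly if $\sigma(z)\ge t-w_T$.

Since $\rho(t)>0$, some coalition has weight exactly $W/2$, and so does its complement. All weights are positive, so $\mathcal G$ has no dummies.

For $T\subseteq P$, define
$$F(T)=\sum_{s\ge t-w_T}\rho(s),\qquad\Phi(T)=\sum_{s\ge t-w_T}s\,\rho(s).$$
By Lemma 1, for every $j\in O$,
$$\sum_{z\in Z}v(z,T)=C\,F(T),\qquad\sum_{z\in Z}z_j\,v(z,T)=C\,u_j\,\Phi(T).\tag{5}$$

Every threshold $t-w_T$ is a multiple of $8$. Between it and $t$ lie $w_T/2$ odd integers, whose sum is $w_Tw_{P\setminus T}/4$. The part $\rho_2$ consists of groups of four points, centered at the numbers $\pm\theta_\gamma$. Such a group contributes nothing to $F$. It contributes $2d(\gamma)$ to $\Phi$ if the threshold is its center, and nothing otherwise. Writing $[\cdot]$ for indicators, we obtain
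$$F(T)=\frac U2+\frac b2(w_T-t)-\mu\,[T=\emptyset]+(2^k-1)\mu\,[T=P],\tag{6}$$
$$\Phi(T)=\frac b4\,w_Tw_{P\setminus T}+\Phi^*\,[T\ne P]-(t-1)\mu\,[T=\emptyset]+\psi(T).\tag{7}$$
Here $\Phi^*=\big((2^k-1)(t-1)+2^k-2\big)\mu$. Further, $\psi(T)=2d(\gamma)$ if $T$ is $T_\gamma$ or $P\setminus T_\gamma$, and $\psi(T)=0$ for all other $T$.

**Losses when only players from $P$ are deleted.** Let $\emptyset\ne M\subseteq P$, and put $\kappa=2^{1-n}C$. Vectors $z\notin Z$ contribute nothing to (1). By (6),
$$F(T)-F(T\setminus M)=\frac b2\,w_{T\cap M}+\mu\,[\emptyset\ne T\subseteq M]+(2^k-1)\mu\,[T=P].$$
For $i\in P\setminus M$, the first term does not depend on whether $i\in T$. So (1) and (5) give
$$\lambda_i=\kappa\sum_{T\subseteq P}\chi_i(T)\big(F(T)-F(T\setminus M)\big)=\kappa\mu\big(2^k-2^{|M|}\big).\tag{8}$$
For $j\in O$, they give
$$\lambda_j=\kappa\,2^{2k}u_j\,\Delta(M),\qquad\text{where }\Delta(M)=\mathbb E\big[\Phi(T)-\Phi(T\setminus M)\big]\tag{9}$$
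and $T$ is a uniformly random subset of $P$.

The product $w_Tw_{P\setminus T}$ is the sum of $w_pw_{p'}$ over the pairs $\{p,p'\}$ that $T$ separates. Each pair is separated by $T$ with probability $\frac12$. The same holds for $T\setminus M$, except that pairs inside $M$ are never separated. So the first term of (7) contributes $b\,e(M)/8$ to $\Delta(M)$. The next two terms contribute $2^{-2k}\big((2^{|M|}-1)(t-1)\mu-\Phi^*\big)$. Altogether,
$$\Delta(M)=J\Big((2^k-2)\big(e(M)-e^*\big)+\big(2^{|M|}-2^k\big)(t-1)e^*\Big)+\mathbb E\big[\psi(T)-\psi(T\setminus M)\big].\tag{10}$$
The last term has absolute value at most $2^{\nu+2}<J$.

By the choice of $d(*)$, we have $\mathbb E[\psi(T)]=0$. The set $T\setminus M_\alpha$ is a uniformly random subset of $S_\alpha$. Complements of marker sets weigh more than $t$, so $T_\alpha$ is the only subset of $S_\alpha$ on which $\psi$ can be nonzero. Hence
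$$\Delta(M_\alpha)=-2^{1-k}\,d(\alpha).\tag{11}$$

We now prove $(\star)$.

*If:* Suppose that $d(\alpha)=0$. By (8), (9), and (11), all losses for $M_\alpha$ vanish. So $M_\alpha$ is neutral, and hence harmless.

*Only if:* Let $M$ be harmless. We distinguish three cases.

**Case 1: $M\cap O=\emptyset$.** By (8), $|M|\ge k$. Since $u$ has entries of both signs, (9) forces $\Delta(M)=0$. So the integer that multiplies $J$ in (10) is zero. For $|M|>k$, this integer is at least $2^k(t-1)e^*-(2^k-2)e^*>0$. Thus $|M|=k$ and $e(M)=e^*$. By (4), $M=M_\alpha$ for some $\alpha$, and by (11), $d(\alpha)=0$.

**Case 2: $M\cap O=\{j\}$.** We find two remaining players with opposite nonzero losses. By Lemma 1, there are $j',j''\in O\setminus\{j\}$ with $z_{j'}=z_j$ and $z_{j''}=-z_j$ on $Z$.

Let $g(z)=v(z,\emptyset)$ for $z\notin Z$, and $g(z)=\frac12$ for $z\in Z$. Then $g(-z)=1-g(z)$ for all $z$, and $\eta(z,T)=v(z,T)-g(z)$ vanishes for $z\notin Z$. Let $z^-$ be $z$ with coordinate $j$ set to $-1$. For $i\in O\setminus\{j\}$, equation (1) reads
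$$2^{n-1}\lambda_i=\sum_{T\subseteq P}\sum_zz_i\big(v(z,T)-v(z^-,T\setminus M)\big).$$

Substitute $v=g+\eta$. The function $g$ contributes nothing. Indeed, $g(z)-g(z^-)$ vanishes unless $z_j=1$, and on those vectors the involution $z\mapsto-z^-$ preserves this difference and negates $z_i$. What remains is
$$2^{n-1}\lambda_i=\sum_{T\subseteq P}\sum_{z\in Z}z_i\big(\eta(z,T)-(1-z_j)\,\eta(z,T\setminus M)\big).$$
Hence $\lambda_{j''}=-\lambda_{j'}$. Using (5) and $|Z|=CU$, we get
$$\frac{\lambda_{j'}}\kappa=u_j\sum_{T\subseteq P}\big(\Phi(T)-\Phi(T\setminus M)\big)+\sum_{T\subseteq P}\Big(F(T\setminus M)-\frac U2\Big).$$

The first summand has absolute value at most $2^{1-L}\cdot2^{2k}\cdot2tU<1$. The second is an integer, which we evaluate by (6). If $M\cap P=\emptyset$, it equals $(2^k-2)\mu>0$. If $M\cap P\ne\emptyset$, it is negative, because $T\setminus M$ never equals $P$ and has average weight below $t$. So $\lambda_{j'}\ne0$, and one of $j'$ and $j''$ loses power, a contradiction.

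**Case 3: $m=|M\cap O|\ge2$.** If $m>h/2$, no coalition wins in $\mathcal G_{\setminus M}$. As $\mathcal G$ has no dummies, every remaining player then loses power. So assume $m\le h/2$. We show that $\sum_{i\in O\setminus M}\lambda_i>0$.

Write $z=(x,y)$, where $x$ is indexed by $O\setminus M$ and $y$ by $O\cap M$. Let $\Sigma x$ and $\Sigma y$ be their coordinate sums, and note that $\Sigma x\equiv m\pmod2$. Fix $T\subseteq P$ and put
$$I(x,y)=v\big((x,y),T\big)-v\big((x,-\mathbf 1),T\setminus M\big)\in\{0,1\},$$
$$\Lambda(x)=\Sigma x\cdot\sum_y\big(I(x,y)-I(-x,y)\big).$$
By (1), it suffices to show for each $T$ that $\sum_{x:\,\Sigma x>0}\Lambda(x)>0$. We bound the terms as follows.

- **$\Sigma x>m$.** Here $(x,-\mathbf 1)$ wins and every $(-x,y)$ loses, so $\Lambda(x)=0$.
- **$0<\Sigma x<m$.** Both $(x,-\mathbf 1)$ and $(-x,-\mathbf 1)$ lose. If $(-x,y)$ wins together with $T$, its coordinate sum is nonnegative, so $(x,y)$ has a positive sum and wins. Hence $I(x,y)-I(-x,y)\ge0$ for all $y$. This difference is $1$ whenever $|\Sigma y|<\Sigma x$.
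- **$\Sigma x=m$.** Put $z^0=(x,-\mathbf 1)$. We have $I(-x,y)=0$ unless $(-x,y)=-z^0$, so $\Lambda(x)\ge-m$. If $z^0\notin Z$ and $z^0$ wins, then $-z^0$ loses, so $\Lambda(x)\ge0$. If $z^0\notin Z$ and $z^0$ loses, then $I(x,y)=1$ for all $y\ne-\mathbf 1$, so $\Lambda(x)\ge m(2^m-2)\ge2m$.

Thus a term can be negative only if $\Sigma x=m$ and $z^0\in Z$, and then it is at least $-m$.

Suppose that $m\in\{2,3\}$. There are at most $|Z|\le2^{h/4}$ negative terms. Every vector with coordinate sum $0$ that equals $-1$ on $(M\cap O)\cup\{1,2\}$ lies outside $Z$ and loses, so it gives a term of at least $2m$. Since $h\ge20$, the number of these vectors is at least
$$\binom{h-5}{h/2}\ge2^{h/2-5}\ge2^{h/4}.$$
So the total is positive.

Suppose that $m\ge4$. Each $x$ with $\Sigma x=m-2$ has $\Lambda(x)\ge(m-2)(2^m-2-2m)>m$. Such vectors exist because $m\le h-m$. By unimodality of the binomial coefficients, they are at least as numerous as those with $\Sigma x=m$. Again the total is positive.

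So some remaining player loses power, and Case 3 is impossible as well. This proves $(\star)$. ∎

Property $(\star)$ also shows that nothing like Corollary 3 holds for weak majority games. With $\nu=r$ and $\ell=1$, the harmless sets are the $M_\alpha$ for which $\alpha$ satisfies $\phi$, so every subset of $\{0,1\}^r$ occurs in this way. A tautology yields a game without dummies that has $r^{O(1)}$ players and exactly $2^r$ harmless sets.

Finally, small changes to the problem restore the full complexity even for proper games. The second variant below uses the quota rule that Kirsch *et al.* [11] call a fixed difference to the total weight. If the new quota is not positive, all coalitions win and all indices are $0$.

**Corollary 6.** *Both problems are $\mathrm{NP}^{\mathrm{PP}}$-complete in each of the following variants.*

1. *The input is a strict majority game with positive weights, and the quota is lowered by one when $M$ is deleted. Here the old and the new game are both proper.*
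2. *The input is a strict majority game, and the quota is lowered by $w_M$ when $M$ is deleted.*
3. *The quota is three quarters of the initial total weight and stays fixed. One named player cannot be deleted and is exempt from the requirement on the indices.*

**Proof.** The upper bounds follow as in Theorem 5. Let $\mathcal G$ be the game constructed there. Its dual is a strict majority game with the same indices. Deleting $M$ from the dual produces $\mathcal G_{\setminus M}$ in variant 1 and the dual of $\mathcal G_{\setminus M}$ in variant 2. In both variants, all losses are the same as for $\mathcal G$.

For variant 3, add the named player to $\mathcal G$ with weight $W$, and set the quota to $3W/2$. A coalition now wins exactly if it contains this player and its other members win in $\mathcal G$. So the indices of all other players are halved, both before and after any deletion. ∎

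## 4 Conclusions

We have determined the complexity of deleting players from a WVG with a fixed quota so that no remaining probabilistic Penrose–Banzhaf index drops, and of doing so with all remaining indices unchanged. In proper games the two goals coincide. They are reached only by deleting dummies or a committee whose merger gives a decisive game, and the problems are coNP-complete. At a quota of exactly half the total weight, they are $\mathrm{NP}^{\mathrm{PP}}$-complete.

Several questions remain open. Our reduction does not cover quotas that are a fixed fraction of $W$ below one half. By Theorem 2, a deletion cannot strictly increase all remaining indices in a proper game, but we do not know the complexity of this goal in general games. We also leave open the same questions for the Shapley–Shubik index, for a quota that changes proportionally as in [7], and for a new quota that may be chosen freely.

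## Appendix: Full Proof of Lemma 1

All variables take values in $\{\pm1\}$. We build the system in four steps.

**Step 1: Representing $s$.** Take variables $x=(x_0,x_0',\dots,x_{L-1},x_{L-1}',x_L)$ and define
$$\sigma(x)=\sum_{i=0}^{L-1}2^i\,\frac{x_i+x_i'}2+2^{L-1}x_L.$$
This determines $c$, with $c_j=0$ for all variables introduced later. The function $\sigma$ is integer-valued, and $|\sigma|<2^{L+1}$.

Fix $s$ with $|s|\le2^{L-1}$. Put $s_0=s+2^{L-1}\in[0,2^L]$ and $s_{i+1}=s_i-2^i(x_i+x_i')/2$. The equation $\sigma(x)=s$ says that $s_L=2^L(x_L+1)/2$, and it forces each $s_i$ to be a multiple of $2^i$.

Suppose that $i<L$ and that $s_i\in[0,2^L]$ is a multiple of $2^i$. There are exactly two pairs $(x_i,x_i')$ that make $s_{i+1}$ a multiple of $2^{i+1}$. They are $\pm(1,-1)$ if $s_i/2^i$ is even, and $\pm(1,1)$ if it is odd. Both keep $s_{i+1}$ in $[0,2^L]$. At the end, $s_L\in\{0,2^L\}$ determines $x_L$.

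So $\sigma(x)=s$ has exactly $2^L$ solutions. At each stage, the two choices are negatives of each other and have equally many completions. Hence every variable other than $x_L$ has average $0$ over these solutions. Averaging the equation $\sigma(x)=s$ then shows that $x_L$ has average $2^{1-L}s$.

**Step 2: The circuit.** Take a fresh copy $\tilde x$ of $x$. Reading $+1$ as true, build a circuit of negations and binary disjunctions that accepts $(\tilde x,y)$ exactly if $\Gamma(\sigma(\tilde x),y)=1$. Its inputs and gates become variables. Add one variable $o$ and, for each disjunction gate $g$, one variable $e_g$. We call all of these the *circuit variables*. Impose the equations

- $g=-a$ for each gate $g=\neg a$,
- $a+a'+o=2g+e_g$ for each gate $g=a\vee a'$, and
- $g=o$ for the output gate $g$.

For $o=1$, the equation for a disjunction has exactly one solution $(g,e_g)$, and it has $g=a\vee a'$. So each $\tilde x$ occurs in exactly $\rho(\sigma(\tilde x))$ solutions with $o=1$. By homogeneity, the solutions with $o=-1$ are the negatives of those with $o=1$. Since $\sigma$ is odd and $\rho$ is even, each $\tilde x$ occurs in exactly $2\rho(\sigma(\tilde x))$ solutions.

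**Step 3: Linking up to sign.** For each variable $\xi$ of $x$ other than $x_L$, with copy $\tilde\xi$, add a variable $f_\xi$ and the equation
$$\xi+\tilde\xi+x_L-\tilde x_L=2f_\xi.$$
Four signs sum to $\pm2$ exactly if their product is $-1$. So this equation is solvable exactly if $\xi\tilde\xi=x_L\tilde x_L$, and it then determines $f_\xi$. Together, these equations say that $\tilde x=x$ or $\tilde x=-x$.

Hence each $x$ extends to exactly $4\rho(\sigma(x))$ solutions. By Step 1, there are $2^{L+2}\rho(s)$ solutions with $\sigma=s$ when $|s|\le2^{L-1}$. For all other $s$, we have $\rho(s)=0$ and there are no solutions. This is property 1.

Negating all circuit variables and recomputing the $f_\xi$ is an involution on the extensions of a fixed $x$. Over these extensions, every circuit variable therefore has average $0$, and $f_\xi$ has average $(\xi+x_L)/2$. By Step 1, the identity in property 2 holds with $u$ equal to $2^{1-L}$ at $x_L$, to $2^{-L}$ at each $f_\xi$, and to $0$ elsewhere.

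**Step 4: Copies.** For every variable $\zeta$ introduced so far, add three variables constrained to equal $-\zeta$, $\zeta$, and $-\zeta$, and number the four consecutively. This gives property 3 and does not change the number of solutions with any value of $\sigma$. The vector $u$ extends with the corresponding signs, so it now has both positive and negative entries. Finally, $h\ge4(2L+1)\ge20$, and every step takes polynomial time. ∎
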